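\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}

\newcommand{\CMP}{\mathfrak S}
\newcommand{\StS}{\mathcal S}
\newcommand{\IS}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lab}{\mathsf L}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Reachability Rewards for LTL on Continuous-Space Systems without a Bound on Accepting Visits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reachability Rewards for LTL on Continuous-Space Systems}
\institute{}
\maketitle

\begin{abstract}
Reinforcement learning for linear temporal logic (LTL) commonly replaces a B\"uchi condition by the task of reaching a sink, entered with probability $1-\zeta$ at each accepting visit. On continuous spaces, Kazemi and Soudjani bounded the resulting error by $O(1-\zeta)$, assuming that the expected number of accepting visits on rejecting paths is bounded over all policies. This assumption fails even for scalar linear systems. We show that it can be dropped when the accepting states satisfy a Doeblin condition, for instance when they form a bounded set, the dynamics are locally bounded, and the noise is additive with a density. The error is then $O(1-\zeta)$ uniformly in the state, and optimal policies lose only $o(1-\zeta)$. If the sink is entered after $n$ visits, the error is exponentially small in $n$. With one more bit of memory, these rates hold for every LTL formula on an unbounded space, for the probability of satisfying the formula while returning to a bounded set infinitely often. No sequence of reachability or discounted rewards can account for the paths that escape to infinity, even for scalar Lipschitz systems with Gaussian noise. For arbitrary processes, we sharpen the original bound and characterise uniform convergence.
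\end{abstract}

\section{Introduction}

\textbf{Motivations.}
A reinforcement learning (RL) algorithm maximises rewards, whereas a formula of linear temporal logic (LTL) constrains infinite paths. The usual translation has two steps. A product with an automaton turns the formula into the requirement that a set $B$ be visited infinitely often. The product is then augmented with a rewarding sink, entered with probability $1-\zeta$ at each visit to $B$. Learning can only be as good as this translation, so one needs to know whether its error vanishes as $\zeta\to1$, and how fast.

For continuous spaces, Kazemi and Soudjani \cite{KS20} bound the error by $(1-\zeta)\tau_B^*$. Here $\tau_B^*$ is the supremum, over policies, of the expected number of visits to $B$ given that this number is finite. It is infinite as soon as policies can behave well for an arbitrarily long time and then fail. With a continuum of states this happens very easily, since a policy can make its mistake on a set of arbitrarily small measure. We look for guarantees that follow from qualitative knowledge of the noise instead.

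\smallskip
\noindent\textbf{Related Works.}
The augmentation is due to Hahn et al.\ \cite{Hahn19}, who prove it correct for finite Markov decision processes (MDPs). Other translations for finite MDPs use two discount factors \cite{Bozkurt20} or average rewards \cite{Le24}. The works \cite{Alur22,Yang22} exclude exact translations into discounted rewards and PAC learning, but not convergence in the limit.

The closest results to ours are \cite{KS20} and \cite{Voloshin23}. The latter studies the same objective, up to scaling, under the name of eventual discounting. It bounds the loss of an optimal policy by $2\log(1/\zeta)\tau_B^*$, and leaves for future work whether compactness and continuity suffice for a guarantee. The recent work \cite{Shao26} lists guarantees for learning LTL objectives on continuous state and action spaces as an open problem. We address the part of that problem which concerns the translation, and do not study sample complexity.

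For known models on Borel spaces, values of B\"uchi type are characterised by a transfinite iteration \cite{DMPS89}; see also \cite{TMKA17}. For uncontrolled processes, \cite{TA14} relates geometric convergence of safety probabilities to absorbing sets. The work \cite{MMS20} shows that the B\"uchi probability can exceed the probability of reaching the almost-sure winning region, and asks for conditions that give equality.

We use several classical ideas. Doeblin's condition and the geometric decay that it forces on transient states come from the theory of Markov chains \cite{Doob53}. Playing in phases with summable errors is standard for B\"uchi objectives \cite{dAH00,KMST19}. Our additional bit is the usual device for intersecting two B\"uchi conditions \cite{BK08}. Our impossibility proof rests on the link between recurrence and ill-founded trees \cite{Harel86,Kechris95}.

\smallskip
\noindent\textbf{Main Contributions.}
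Our main result, Theorem~\ref{thm:main}, removes the assumption $\tau_B^*<\infty$ when the accepting states satisfy a Doeblin condition. It needs no continuity, irreducibility or stability, and no optimal policy has to exist. It gives linear convergence uniformly in the initial state, and exponential convergence for an augmentation that counts visits. Theorem~\ref{thm:policy} reduces the loss of optimal policies from $O(1-\zeta)$ to $o(1-\zeta)$. Together they answer the question of \cite{Voloshin23} for setwise continuous kernels and supply a condition of the kind requested in \cite{MMS20}.

On unbounded spaces the usual translation can return $1$ for every $\zeta$ although the true value is $0$, even for a stable linear system. Theorem~\ref{thm:ltl} and Corollary~\ref{cor:noise} repair it for all LTL formulas, as far as paths that do not escape to infinity are concerned. Theorem~\ref{thm:impossible} shows that neither this restriction nor the noise can simply be dropped, whatever reachability or discounted rewards are used. For arbitrary processes, Theorem~\ref{thm:general} sharpens the bound of \cite{KS20} and gives a necessary and sufficient condition for uniform convergence.

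\smallskip
\noindent\textbf{Organisation.}
Section~\ref{sec:prel} fixes the model and the problem. Section~\ref{sec:aug} treats optimal values, first for B\"uchi conditions and then for LTL. Section~\ref{sec:policy} treats policies and the limits of reward-based synthesis. Section~\ref{sec:cases} works through two linear systems. All proofs are in the appendix.

\section{Preliminaries and Problem Statement}
\label{sec:prel}

\subsection{Controlled Markov Processes}
A controlled Markov process (CMP) $\CMP=(\StS,\IS,\{\IS(s)\},T)$ has Borel spaces $\StS$ of states and $\IS$ of inputs, non-empty sets $\IS(s)$ of admissible inputs with a Borel graph, and a Borel transition kernel $T(\cdot\,|\,s,u)$. A policy $\rho$ draws an admissible input $u_t$ from a universally measurable kernel given the history $(s_0,u_0,\ldots,s_t)$. It is \emph{positional} if this kernel depends on $s_t$ only. We write $P_s^\rho$ and $\E_s^\rho$ for the law and expectation of paths from $s$, and $\E[X;A]$ for $\E[X\one_A]$. Suprema over $\rho$ range over all policies; Example~\ref{ex:one} shows why.

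We use two standard properties of this model.
\begin{enumerate}[(P1),leftmargin=*]
\item For a bounded Borel function $\Phi$ of the path, $\Phi^*(s):=\sup_\rho\E_s^\rho\Phi$ is universally measurable. For each $\eps>0$, a single policy satisfies $\E_s^\rho\Phi\ge\Phi^*(s)-\eps$ for all $s$ \cite[Theorem~3.3]{Yu22}. We call such a policy $\eps$-optimal.
\item Given the history up to a stopping time $\theta<\infty$, the rest of the path is distributed as a path from $s_\theta$ under some policy. Conversely, following one policy until $\theta$ and then starting another afresh defines a policy.
\end{enumerate}

\subsection{Linear Temporal Logic and Automata}
An LTL formula $\psi$ is evaluated on the word $\Lab(s_0)\Lab(s_1)\cdots$, where $\Lab$ is a Borel labelling of $\StS$ by a finite alphabet. The symbols $\lozenge$ and $\square$ mean ``eventually'' and ``always''. Every $\psi$ has an equivalent deterministic Rabin automaton \cite{BK08}. It has a finite state set $Q$, an initial state $q_0$, an update $q_{t+1}=\Delta(q_t,\Lab(s_t))$, and pairs $(E_i,F_i)_{i=1}^k$ of subsets of $Q$. A run satisfies pair $i$ if it visits $E_i$ finitely often and $F_i$ infinitely often. The formula holds exactly when some pair is satisfied.

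\subsection{Problem Statement}
Fix a Borel set $B\subset\StS$ of accepting states, and let $N:=\sum_{t\ge0}\one_B(s_t)$. The B\"uchi condition $\square\lozenge B$ is the event $N=\infty$.

For $\zeta\in(0,1)$, the augmented CMP $\CMP_\zeta$ moves from each state of $B$ to a new sink $\phi$ with probability $1-\zeta$, and otherwise behaves as $\CMP$. A policy reaches $\phi$ with probability $\E_s^\rho[1-\zeta^N]$, where $\zeta^\infty=0$. We also consider the augmentation that keeps a counter and moves to $\phi$ after the $n$-th visit to $B$. The optimal values of the B\"uchi problem and of these two reachability problems are
\[
\begin{gathered}
V(s):=\sup_\rho P_s^\rho(N=\infty),\\
V_\zeta(s):=\sup_\rho \E_s^\rho[1-\zeta^N],\qquad
W_n(s):=\sup_\rho P_s^\rho(N\ge n).
\end{gathered}
\]
Clearly $V\le V_\zeta$ and $V\le W_n$. Let $\tau_B^*(s):=\sup_\rho\E_s^\rho[N\mid N<\infty]$, where conditioning on a null event gives zero. Theorem~2 of \cite{KS20} assumes that $\tau_B^*$ is finite everywhere and states that
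\begin{equation}
\label{eq:KS}
V(s)\le V_\zeta(s)\le V(s)+(1-\zeta)\tau_B^*(s).
\end{equation}

\begin{problem}
Without assuming $\tau_B^*<\infty$, determine when and how fast such reachability problems approximate the optimal probability of a B\"uchi condition or an LTL formula, and obtain near-optimal policies from their solutions.
\end{problem}

\section{Convergence of the Reachability Specifications}
\label{sec:aug}

\subsection{The Augmented CMP}
We begin with arbitrary processes. The bound \eqref{eq:KS} charges a visit to $B$ whenever the policy later fails. It is enough to charge the probability of failure that no policy can avoid.

\begin{theorem}
\label{thm:general}
The following hold for every CMP and every Borel set $B$.
\begin{enumerate}[(a)]
\item $V_\zeta(s)\le V(s)+(1-\zeta)\kappa(s)$ for all $s$ and $\zeta$, where
\[
\kappa(s):=\sup_\rho\E_s^\rho\sum_{t\ge0}\one_B(s_t)\bigl(1-V(s_t)\bigr)\le\tau_B^*(s).
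\]
\item $V_\zeta\to V$ uniformly on $\StS$ as $\zeta\to1$ if and only if, for each $\delta>0$, the expected number of visits to $B\cap\{V\le1-\delta\}$ is bounded over all initial states and policies.
\end{enumerate}
\end{theorem}

These conditions still involve the unknown function $V$. The next one can be checked from the form of the dynamics.

\begin{definition}
\label{def:doeblin}
A set $C\subset\StS$ is a \emph{Doeblin set} if, for every decreasing sequence $A_1\supset A_2\supset\cdots$ of universally measurable sets with empty intersection, there are $j\ge1$, $m\ge0$ and $\eta\in(0,1]$ such that
\[
P_s^\rho(s_0,\ldots,s_m\in A_j)\le1-\eta\qquad\text{for all $s\in C$ and all $\rho$.}
\]
\end{definition}

Subsets of Doeblin sets are Doeblin sets. The definition is a local, controlled form of Doeblin's condition, which appears as case (b) below.

\begin{proposition}
\label{prop:doeblin}
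Let $\Gamma_C:=\{(s,u):s\in C,\ u\in\IS(s)\}$. Each of the following implies that $C$ is a Doeblin set.
\begin{enumerate}[(a)]
\item $C$ is finite.
\item There are a finite measure $\mu$, $m\ge1$ and $\eta>0$ such that $P_s^\rho(s_m\in A)\le1-\eta$ for all $s\in C$, all $\rho$, and all Borel $A$ with $\mu(A)\le\eta$.
\item From $(s,u)\in\Gamma_C$ the next state is $\pi(f(s,u)+G(s,u)w)$. Here $w$ has a fixed density on $\R^d$, the map $\pi:\R^d\to\StS$ is Borel, and $f$, $G$ and $G^{-1}$ are bounded on $\Gamma_C$.
\item $\Gamma_C$ is compact and $T(A\,|\,\cdot)$ is continuous on $\Gamma_C$ for every Borel set $A$.
\item $\StS=\R^d$, $\IS$ is finite, $C$ is bounded, and $s_{t+1}=\Lambda s_t+b(u_t)+Gw_t$, where $(\Lambda,G)$ is a controllable pair and the $w_t$ are i.i.d.\ with a density.
\end{enumerate}
\end{proposition}

In (c), the noise may have bounded support, $f$ may be discontinuous, and $\pi$ may model saturation. In (e), the noise may enter through a single coordinate. We can now state the main theorem.

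\begin{theorem}
\label{thm:main}
Let $Z:=\{s:V(s)=1\}$ and suppose that $B$, or just $B\setminus Z$, is a Doeblin set. There are an integer $\ell\ge1$ and $c\in(0,1)$ such that, with $K:=\ell/c$,
\begin{align}
V(s)&\le V_\zeta(s)\le V(s)+K(1-\zeta),\label{eq:linear}\\
V(s)&\le W_n(s)\le V(s)+(1-c)^{\lfloor n/\ell\rfloor}\label{eq:exp}
\end{align}
for all $s\in\StS$, $\zeta\in(0,1)$ and $n\ge1$. Moreover,
\begin{equation}
\label{eq:reachZ}
V(s)=\sup_\rho P_s^\rho(\lozenge Z),
\end{equation}
and for each $s$ the ratio $(V_\zeta(s)-V(s))/(1-\zeta)$ converges as $\zeta\to1$.
\end{theorem}

To guarantee accuracy $\eps$ through \eqref{eq:linear}, the reward must be delayed by the order of $1/\eps$ accepting visits. By \eqref{eq:exp}, a counter needs only $O(\log(1/\eps))$ visits.

If $B$ is a Doeblin set, it remains one for the closed loop under any Borel positional policy. Applied to that closed loop, \eqref{eq:reachZ} says that the B\"uchi probability equals the probability of reaching the almost-sure winning region. This is the equality asked about in \cite{MMS20}.

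\begin{example}
\label{ex:one}
Take one accepting state, which under input $u$ moves to a rejecting sink with probability $u$ and otherwise stays put. If the only input is $u=p\in(0,1)$, then
\[
V=0,\qquad V_\zeta=\frac{1-\zeta}{1-\zeta(1-p)},\qquad W_n=(1-p)^{n-1}.
\]
Thus the linear and exponential orders are best possible, and the constants must depend on the process. If all $u\in(0,1]$ are allowed, the inputs $u_t=\eps2^{-t}$ show that $V=1$, while every positional policy fails almost surely. So the theorem would be false with $V$ restricted to positional policies.
\end{example}

\begin{remark}
The constants can be read from a single reachability value. Suppose that the transitions from $B$ have densities at most $D$ with respect to a probability measure $\mu$. Choose $j\ge1$ with $\mu\{0<1-V_{1/2}<2^{-j}\}\le1/(2D)$. The proof then gives $\ell=j+2$ and $c=2^{-j-2}$.
\end{remark}

\begin{remark}
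The Doeblin condition does not imply $\tau_B^*<\infty$; see Section~\ref{sec:safety}. The converse also fails, as a deterministic countdown on $\mathbb N$ with $B=\{1,2,\ldots\}$ shows. Such cases remain covered by Theorem~\ref{thm:general}(a).
\end{remark}

\subsection{The Anchored Product CMP}
In the product of an unbounded system with an automaton, the accepting set is usually unbounded. We therefore fix a Borel set $C\subset\StS$, the \emph{anchor}, and postpone the credit for an accepting step until the system is next in $C$.

\begin{definition}
Given a Rabin automaton for $\psi$, the \emph{anchored product} has states $(s,q,i,b)$, with a mode $i\in\{0,1,\ldots,k,\bot\}$ and a bit $b$. Its inputs are pairs $(u,a)\in\IS(s)\times\{0,\ldots,k\}$. A state is \emph{good} if $1\le i\le k$ and $q\in F_i$. The components evolve as follows.
\begin{itemize}
\item $s'\sim T(\cdot\,|\,s,u)$ and $q'=\Delta(q,\Lab(s))$.
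\item If $i=0$, then $i'=a$. If $1\le i\le k$ and $q\in E_i$, then $i'=\bot$. Otherwise $i'=i$.
\item If $s\in C$, then $b'=0$. Otherwise $b'=1$ in good states and $b'=b$ in all others.
\end{itemize}
The accepting set $B_C$ consists of the states with $s\in C$ that are good or have $b=1$. We write $V^C(s)$, $V_\zeta^C(s)$ and $W_n^C(s)$ for the three values at $(s,q_0,0,0)$.
\end{definition}

The pair $(q,i)$ is the standard limit-deterministic B\"uchi automaton obtained from a Rabin automaton. For $C=\StS$ the bit stays zero, and we recover the usual product, with the automaton's guess merged into the input. The construction needs no knowledge of $T$.

\begin{theorem}
\label{thm:ltl}
Let $C$ be a Borel Doeblin set of $\CMP$. For every LTL formula $\psi$ and Borel labelling, $B_C$ is a Doeblin set of the anchored product, and
\[
V^C(s)=\sup_\rho P_s^\rho(\psi\wedge\square\lozenge C).
\]
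Hence $V_\zeta^C$ and $W_n^C$ converge to this value with the bounds \eqref{eq:linear} and \eqref{eq:exp}, uniformly on $\StS$.
\end{theorem}

The value $V^C$ is always a lower bound on the optimal satisfaction probability. The two are equal if $\psi$ forces infinitely many visits to $C$, as safety inside $C$ does. They are also equal, for every $\psi$, if all policies return to $C$ infinitely often almost surely. Without either property we have the following.

\begin{corollary}
\label{cor:noise}
Let $s_{t+1}=f(s_t,u_t)+G(s_t,u_t)w_t$ on $\R^d$, where the $w_t$ are i.i.d.\ with a density. Suppose that $f$, $G$ and $G^{-1}$ are Borel and bounded on $\Gamma_{C_r}$ for every ball $C_r:=\{\|s\|\le r\}$. Then, for every LTL formula $\psi$, Borel labelling and state $s$,
\[
\lim_{r\to\infty}\lim_{\zeta\to1}V_\zeta^{C_r}(s)
=\lim_{r\to\infty}\lim_{n\to\infty}W_n^{C_r}(s)
=\sup_\rho P_s^\rho\bigl(\psi\text{ and }\|s_t\|\not\to\infty\bigr).
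\]
For each $r$, the inner limits have the rates \eqref{eq:linear} and \eqref{eq:exp}.
\end{corollary}

\section{Reachability Rewards for Policy Synthesis}
\label{sec:policy}

Convergence of values does not by itself give good policies. In Example~\ref{ex:one}, a small constant input is nearly optimal for $V_\zeta$ and yet fails almost surely. The next theorem shows that exactly optimal policies can be used as they are, and that approximately optimal ones can be used in sequence. By Theorem~\ref{thm:ltl}, it also applies to anchored products.

\begin{theorem}
\label{thm:policy}
Assume the hypothesis of Theorem~\ref{thm:main}.
\begin{enumerate}[(a)]
\item If $\rho$ attains $V_\zeta(s)$, then $V(s)-P_s^\rho(\square\lozenge B)\le K(1-\zeta)$. For fixed $s$ this loss is $o(1-\zeta)$ as $\zeta\to1$, uniformly over such policies.
\item For $k\ge0$, let $\rho_k$ be $\eps_k$-optimal for $W_{n_k+1}$, where $n_k\ge1$. Let $\rho$ begin with $\rho_0$ and start $\rho_k$ afresh one step after the $k$-th visit to $B$. Then, for all $s$,
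\[
P_s^\rho(\square\lozenge B)\ge V(s)-\sum_{k\ge0}\Bigl(\eps_k+(1-c)^{\lfloor n_k/\ell\rfloor}\Bigr).
\]
If $\rho_k$ is instead $\eps_k$-optimal for $V_{\zeta_k}$, the same holds with $(K+1)(1-\zeta_k)$ in place of $(1-c)^{\lfloor n_k/\ell\rfloor}$.
\end{enumerate}
\end{theorem}

The policies in (b) always exist, by (P1). The schedule $n_k=n+k$ does not depend on the process and loses at most $\sum_k\eps_k+K(1-c)^{\lfloor n/\ell\rfloor}$.

\subsection{Limits of Reward-Based Synthesis}
One may hope that better rewards would remove the remaining hypotheses. To exclude this, we allow an auxiliary input $a_t$ from a finite set, which has no effect on the dynamics. A \emph{criterion} is a function $R=\sup_tR_t$ of the path, where $0\le R_0\le R_1\le\cdots\le1$ and $R_t$ is a Borel function of $(s_0,u_0,a_0,\ldots,s_t)$.

Criteria include $1-\zeta^N$ and $\one_{\{N\ge n\}}$ on any automaton product, anchored or not. After affine rescaling, they include all discounted sums of bounded Borel history-dependent rewards. A criterion may use unlimited memory, but it is fixed without knowing the dynamics.

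\begin{theorem}
\label{thm:impossible}
There are a closed set $B\subset\R$, a state $s_0$, and a family of systems
\[
s_{t+1}=f_X(s_t,u_t)+w_t,\qquad u_t\in\{0,1\},\quad w_t\text{ i.i.d.\ standard normal},
\]
with a common Lipschitz constant, that have the following property. Let $V_X$ be the optimal probability of $\square\lozenge B$ from $s_0$ in system $X$, and let $v_X(R)$ be the optimal expectation of $R$. For every family of criteria $(R^{r,k})_{r,k\in\mathbb N}$, there is an $X$ with
\[
\Bigl|\limsup_{r\to\infty}\limsup_{k\to\infty}v_X(R^{r,k})-V_X\Bigr|>0.49.
\]
The same holds for a family of noise-free systems on $[0,1]$ with a common Lipschitz constant.
\end{theorem}

Single sequences of criteria are a special case, and the constant $1/2$ already has error at most $0.5$. The Gaussian systems satisfy the hypotheses of Corollary~\ref{cor:noise}, so no choice of criteria extends that corollary to escaping paths. The noise-free systems show that compactness and Lipschitz continuity cannot replace the noise.

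\section{Case Studies}
\label{sec:cases}

\subsection{Safety of an Unstable System}
\label{sec:safety}
Consider $s_{t+1}=2s_t+u_t+w_t$, with $u_t\in[-1,1]$ and $w_t$ uniform on $[-\frac14,\frac14]$. The task is to remain in $B=[-1,1]$. We make the states outside $B$ absorbing, so that this becomes a B\"uchi condition.

For $0<\eps<\frac14$, let a policy use $u=-2s$ on $[-\frac14,\frac14]\setminus(0,\eps)$ and $u=1$ elsewhere. From $s_0=0$, the states are independent and uniform until one falls in $(0,\eps)$. This takes $1/(2\eps)$ steps on average, and the path then leaves $B$ within two steps. Hence $\tau_B^*(0)=\infty$, even over deterministic positional policies, and the assumption of \cite{KS20,Voloshin23} fails. In contrast, $B$ is a Doeblin set by Proposition~\ref{prop:doeblin}(c), so Theorems~\ref{thm:main} and~\ref{thm:policy} apply at every initial state.

\subsection{Persistence for a Stable System}
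Consider $s_{t+1}=s_t/2+w_t$ with standard normal noise, and $\psi=\lozenge\square(s>0)$. This chain is Harris recurrent and visits every interval infinitely often almost surely. Thus $\psi$ has probability zero.

Use the Rabin automaton that remembers whether the last state was positive. In the usual product, the only decision is when to guess that the state will remain positive. A policy can wait until $s_t>y$ and guess then. For each $n$, the probability that the next $n$ states are positive tends to one as $y\to\infty$. Therefore $V_\zeta^{\R}=W_n^{\R}=1$ for all $\zeta$ and $n$, which is the largest possible error. With the anchor $C=[-1,1]$, Theorem~\ref{thm:ltl} gives linear and exponential convergence to the correct value, for this formula and for every other.

\section{Future Work}
We have replaced the bound on accepting visits by a condition on the noise, obtained faster rates under it, and shown that escaping paths are an obstacle for all reachability and discounted rewards. It remains to combine these results with finite-sample bounds for the reachability problems. It would also be useful to verify Definition~\ref{def:doeblin} for nonlinear systems with degenerate noise, such as cart-pole models, which cases (c)--(e) of Proposition~\ref{prop:doeblin} do not cover.

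\section{Appendix}
\subsection{Two Auxiliary Facts}
Throughout, $\lambda:=1-\zeta$. We write $\sigma$ for the time one step after the first visit to $B$, with $\sigma=\infty$ if there is no visit.

At a stopping time $\theta$, any policy can switch to an $\eps$-optimal policy for $V$. Letting $\eps\to0$ gives
\begin{equation}
\label{eq:switch}
\E_s^\rho[V(s_\theta);\theta<\infty]\le V(s).
\end{equation}

\begin{lemma}
\label{lem:tail}
Let $D,Y\subset\StS$ be universally measurable. Let $M$ count the visits to $D$ strictly before the first visit to $Y$, or all visits to $D$ if $Y$ is never reached. Suppose that $\ell\ge1$, $c\in(0,1)$, and $P_s^\rho(M\ge\ell)\le1-c$ for all $s\in D\setminus Y$ and all $\rho$. Then, for all $s\in\StS$, $\rho$ and $n$,
\[
P_s^\rho(M\ge n)\le(1-c)^{\lfloor n/\ell\rfloor},\qquad \E_s^\rho M\le\ell/c.
\]
\end{lemma}

\begin{proof}
The event $M\ge(k+1)\ell$ requires a $(k\ell+1)$-th counted visit, and at least $\ell$ counted visits from that time on. The state at that time lies in $D\setminus Y$. By (P2), $P_s^\rho(M\ge(k+1)\ell)\le(1-c)P_s^\rho(M\ge k\ell)$. Induction gives the first bound, and summing over $n\ge1$ gives the second.
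\hfill$\blacksquare$
\end{proof}

\subsection{Proofs of the Statements}

\begin{proof}[Theorem~\ref{thm:general}]
Let $t_k$ be the time of the $k$-th visit to $B$. Then $1-\zeta^N=\sum_{k\ge1}\lambda\zeta^{k-1}\one_{\{t_k<\infty\}}$, and the weights $\lambda\zeta^{k-1}$ sum to one. Applying \eqref{eq:switch} at each $t_k$ yields
\begin{equation}
\label{eq:charge}
\E_s^\rho[1-\zeta^N]\le V(s)+\sum_{k\ge1}\lambda\zeta^{k-1}\,\E_s^\rho[1-V(s_{t_k});t_k<\infty].
\end{equation}

(a) The sum in \eqref{eq:charge} is at most $\lambda\kappa(s)$. By (P2), the conditional probability of $N<\infty$ given the history at time $t$ is at least $1-V(s_t)$. Hence
\[
\E_s^\rho\sum_t\one_B(s_t)(1-V(s_t))\le\sum_tP_s^\rho(s_t\in B,\,N<\infty)=\E_s^\rho[N;N<\infty],
\]
and the last quantity is at most $\tau_B^*(s)$.

(b) Let $\delta\in(0,1]$ and $D:=B\cap\{V\le1-\delta\}$. If the expected number of visits to $D$ is always at most $m_\delta$, the sum in \eqref{eq:charge} is at most $\delta+\lambda m_\delta$. Letting $\lambda\to0$ and then $\delta\to0$ gives uniform convergence.

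Conversely, choose $\zeta$ with $V_\zeta\le V+\delta/2$ everywhere, and $\ell$ with $\zeta^\ell\le\delta/4$. For $s\in D$ and any $\rho$,
\[
\delta/2\le\E_s^\rho\zeta^N\le P_s^\rho(N<\ell)+\delta/4.
\]
Lemma~\ref{lem:tail}, with $Y=\emptyset$ and $c=\delta/4$, bounds the expected number of visits to $D$ by $4\ell/\delta$.
\hfill$\blacksquare$
\end{proof}

\begin{proof}[Proposition~\ref{prop:doeblin}]
Let $(A_j)$ be as in Definition~\ref{def:doeblin}. For any finite measure $\mu$, there are decreasing Borel sets $A_j'\supset A_j$ with $\mu(A_j')=\mu(A_j)\to0$.

(a) For large $j$, the set $A_j$ is disjoint from $C$. Take $m=0$.

(b) Choose $j$ with $\mu(A_j')\le\eta$.

(c) Let $p$ be the density of $w$. Choose $r$ such that $\min(p(w),r)\one_{\{\|w\|\le r\}}$ has integral at least $1/2$. Let $g$ bound $|\det G^{-1}|$ on $\Gamma_C$. Let $D$ be a ball containing $f(s,u)+G(s,u)w$ for all $(s,u)\in\Gamma_C$ and $\|w\|\le r$. A change of variables gives
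\[
T(A\,|\,s,u)\le\tfrac12+rg\,\Leb(D\cap\pi^{-1}A)\qquad\text{on }\Gamma_C.
\]
The last term is a finite measure in $A$, so (b) holds with $m=1$ and $\eta=1/4$.

(d) Let $(x_i)$ be dense in $\Gamma_C$ and put $\mu:=\sum_i2^{-i}T(\cdot\,|\,x_i)$. The Borel set $\bigcap_jA_j'$ is $\mu$-null. By continuity, it is null under $T(\cdot\,|\,x)$ for every $x\in\Gamma_C$. The continuous functions $T(A_j'\,|\,\cdot)$ thus decrease to zero on $\Gamma_C$. By Dini's theorem they do so uniformly, and we can take $m=1$ and $\eta=1/2$.

(e) We have $s_d=\Lambda^ds_0+y+\xi$, where $y$ depends on the inputs and ranges over a finite set $Y$, and $\xi:=\sum_{t<d}\Lambda^{d-1-t}Gw_t$. By controllability, $\xi$ is a surjective linear image of a vector with a density, so it has a density. Truncate this density as in (c), losing mass at most $1/(2|Y|)$. For suitable $r$ and a ball $D$, every policy and every $s\in C$ satisfy
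\[
P_s^\rho(s_d\in A)\le\sum_{y\in Y}P(\Lambda^ds+y+\xi\in A)\le\tfrac12+|Y|\,r\,\Leb(D\cap A).
\]
Again (b) applies.
\hfill$\blacksquare$
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
We work with $Z_0:=\{V_{1/2}=1\}\supset Z$, and show in Step~2 that $Z_0=Z$. Let $\theta:=\inf\{t\ge0:s_t\in Z_0\}$ and $M:=\sum_{t<\theta}\one_B(s_t)$.

\smallskip\noindent
\emph{Step 1: $M$ has a geometric tail under every policy.}
The sets
\[
A_j:=\{s:0<1-V_{1/2}(s)<2^{-j}\}
\]
are universally measurable and decrease to the empty set. Take $j,m,\eta$ from Definition~\ref{def:doeblin} for $B\setminus Z$. If $x\notin A_j\cup Z_0$, every policy satisfies
\[
2^{-j}\le\E_x^\rho2^{-N}\le P_x^\rho(N\le j)+2^{-j-1},
\]
so $P_x^\rho(N\le j)\ge2^{-j-1}$.

Start from $s\in B\setminus Z_0$ under any policy, and let $\nu$ be the first time the state lies outside $A_j$. With probability at least $\eta$ we have $\nu\le m$. On this event there are two cases. If $s_\nu\in Z_0$, then $M\le m$. Otherwise, by (P2), $M\le N\le m+j$ with conditional probability at least $2^{-j-1}$. Lemma~\ref{lem:tail} therefore applies with $D=B$, $Y=Z_0$, $\ell:=m+j+1$ and $c:=\eta2^{-j-1}$. For all $s\in\StS$ and all $\rho$, it gives
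\begin{equation}
\label{eq:tail}
P_s^\rho(M\ge n)\le e_n:=(1-c)^{\lfloor n/\ell\rfloor},\qquad
\E_s^\rho M\le K,\qquad \E_s^\rho M^2\le K_2,
\end{equation}
where $K_2:=\sum_{n\ge1}(2n-1)e_n<\infty$.

\smallskip\noindent
\emph{Step 2: $Z_0=Z$.}
Let $\theta':=\inf\{t\ge\sigma:s_t\in Z_0\}$. Given $\eps>0$, choose $n$ with $e_n\le\eps/2$. By (P1), one policy satisfies $\E_s^\rho2^{-N}\le2^{-n}\eps/2$ for all $s\in Z_0$, and hence $P_s^\rho(N\le n)\le\eps/2$. If $N>n$ and $\theta'=\infty$, the path from time $\sigma$ visits $B$ at least $n$ times without meeting $Z_0$. By (P2) and \eqref{eq:tail}, this has probability at most $e_n$. Thus
\[
P_s^\rho(\theta'<\infty)\ge1-\eps\qquad\text{for all }s\in Z_0.
\]
Run such policies in phases $k=1,2,\ldots$, using error $\eps2^{-k}$ in phase $k$ and ending each phase at its own time $\theta'$. Every completed phase contains a new visit to $B$ and ends in $Z_0$. From any state of $Z_0$, all phases are completed with probability at least $1-\eps$. Hence $V=1$ on $Z_0$.

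\smallskip\noindent
\emph{Step 3: the error bounds.}
By Step~2 and \eqref{eq:switch}, $P_s^\rho(\theta<\infty)\le V(s)$. On $\{\theta=\infty\}$ we have $N=M$. Using $1-\zeta^M\le\lambda M$ and \eqref{eq:tail}, we obtain
\begin{align*}
\E_s^\rho[1-\zeta^N]&\le P_s^\rho(\theta<\infty)+\lambda K\le V(s)+\lambda K,\\
P_s^\rho(N\ge n)&\le P_s^\rho(\theta<\infty)+e_n\le V(s)+e_n.
\end{align*}
Taking suprema proves \eqref{eq:linear} and \eqref{eq:exp}. Letting $n\to\infty$ in the second line and then taking suprema proves \eqref{eq:reachZ}.

\smallskip\noindent
\emph{Step 4: the first-order term.}
Fix $s$ and define
\begin{gather*}
p(\rho):=P_s^\rho(\theta<\infty),\qquad h(\rho):=\E_s^\rho[M;\theta=\infty]\in[0,K],\\
J(\rho):=p(\rho)+\E_s^\rho[1-\zeta^M;\theta=\infty].
\end{gather*}
Then
\begin{equation}
\label{eq:J}
\E_s^\rho[1-\zeta^N]+\E_s^\rho[\zeta^N;\theta<\infty]=J(\rho)\le V_\zeta(s).
\end{equation}
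The inequality follows by switching at $\theta$ to an $\eps$-optimal policy for $V$ and letting $\eps\to0$. In particular $V_\zeta(s)=\sup_\rho J(\rho)$. Since $\lambda M-\lambda^2M^2\le1-\zeta^M\le\lambda M$,
\begin{equation}
\label{eq:taylor}
p(\rho)+\lambda h(\rho)-\lambda^2K_2\le J(\rho)\le p(\rho)+\lambda h(\rho).
\end{equation}
For $\delta>0$, let $H_\delta:=\sup\{h(\rho):p(\rho)\ge V(s)-\delta\}$. The set is non-empty by \eqref{eq:reachZ}, and $H_\delta$ decreases to a limit $H\in[0,K]$ as $\delta\downarrow0$. We claim that
\begin{equation}
\label{eq:expansion}
V(s)+\lambda H-\lambda^2K_2\le V_\zeta(s)\le V(s)+\lambda H_{\lambda K}.
\end{equation}
For the lower bound, \eqref{eq:taylor} gives $V_\zeta(s)\ge V(s)-\delta+\lambda H_\delta-\lambda^2K_2$, and we let $\delta\to0$. For the upper bound, a policy with $p(\rho)<V(s)-\lambda K$ has $J(\rho)<V(s)$. Every other policy has $h(\rho)\le H_{\lambda K}$ and $p(\rho)\le V(s)$. This proves \eqref{eq:expansion}, so $(V_\zeta(s)-V(s))/\lambda\to H$.
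\hfill$\blacksquare$
\end{proof}

\begin{proof}[Theorem~\ref{thm:ltl}]
Fix an initial state and a policy of the product. Given the past and the current input, $s_{t+1}$ has law $T(\cdot\,|\,s_t,u_t)$. The components $(s_t,u_t)_{t\ge0}$ therefore have the law induced by a policy of $\CMP$, namely the one given by the conditional laws of $u_t$ given $(s_0,u_0,\ldots,s_t)$.

Let $(A_j)$ be universally measurable sets of product states that decrease to the empty set. The components $(q,i,b)$ take finitely many values. Hence the projections of the $A_j$ to $\StS$ are universally measurable and also decrease to the empty set. Applying Definition~\ref{def:doeblin} for $C$ to these projections shows that $B_C$ is a Doeblin set.

On a path from $(s,q_0,0,0)$, a visit to $C$ is accepting exactly when a good state has occurred after the previous visit to $C$, if any, up to and including the present time. So $B_C$ is visited infinitely often if and only if both $C$ and the good states are. In that case the mode is eventually a constant $i\in\{1,\ldots,k\}$, and the run satisfies pair $i$. This proves $V^C(s)\le\sup_\rho P_s^\rho(\psi\wedge\square\lozenge C)$.

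For the converse, fix a policy $\rho$ of $\CMP$. Let $\Omega_i$ be the event that $\square\lozenge C$ holds and $i$ is the least satisfied pair. These events partition $\psi\wedge\square\lozenge C$. Let $I_t$ be the least index that maximises the conditional probability of $\Omega_i$ given the history at time $t$. By L\'evy's zero--one law, almost surely on $\Omega_i$ we have $I_t=i$ for all large $t$. Also, $E_i$ is visited only finitely often on $\Omega_i$. By dominated convergence, as $t\to\infty$,
\[
\sum_{i=1}^kP_s^\rho\bigl(\Omega_i,\ I_t=i,\ q_r\notin E_i\text{ for all }r>t\bigr)\longrightarrow P_s^\rho(\psi\wedge\square\lozenge C).
\]
Let a product policy take its inputs $u$ from $\rho$, choose $a=0$ before time $t$, and choose $a=I_t$ at time $t$. It visits $B_C$ infinitely often on each event in the sum. This proves the reverse inequality. The rates follow from Theorem~\ref{thm:main}.
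\hfill$\blacksquare$
\end{proof}

\begin{proof}[Corollary~\ref{cor:noise}]
Each $C_r$ is a Doeblin set by Proposition~\ref{prop:doeblin}(c). By Theorem~\ref{thm:ltl}, both inner limits equal $\sup_\rho P_s^\rho(\psi\wedge\square\lozenge C_r)$, with the stated rates. The events $\square\lozenge C_r$ increase to $\{\|s_t\|\not\to\infty\}$, and the suprema over $r$ and $\rho$ commute.
\hfill$\blacksquare$
\end{proof}

\begin{proof}[Theorem~\ref{thm:policy}]
(a) We use the notation of Step~4 above. If $\rho$ attains $V_\zeta(s)$, then \eqref{eq:J} forces $J(\rho)=V_\zeta(s)$ and $\E_s^\rho[\zeta^N;\theta<\infty]=0$. Thus $N=\infty$ almost surely on $\{\theta<\infty\}$. By \eqref{eq:taylor},
\[
P_s^\rho(N=\infty)\ge p(\rho)\ge V_\zeta(s)-\lambda h(\rho)\ge V(s)-\lambda K.
\]
This proves the first claim and shows that $h(\rho)\le H_{\lambda K}$. Inserting this and the lower bound of \eqref{eq:expansion} into the same chain gives
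\[
V(s)-P_s^\rho(N=\infty)\le\lambda\,(H_{\lambda K}-H+\lambda K_2)=o(\lambda).
\]

(b) For every state $x$, (P2) and \eqref{eq:exp} give
\begin{align*}
V(x)-\eps_k\le P_x^{\rho_k}(N\ge n_k+1)&\le\E_x^{\rho_k}[W_{n_k}(s_\sigma);\sigma<\infty]\\
&\le\E_x^{\rho_k}[V(s_\sigma);\sigma<\infty]+d_k,
\end{align*}
where $d_k:=e_{n_k}$. In the second variant, we use $1-\zeta^N\le(1-\zeta)+(1-\zeta^{N-1})$ on $\{\sigma<\infty\}$. Together with (P2) and \eqref{eq:linear}, this gives the same inequality between the first and last terms, with $d_k:=(K+1)(1-\zeta_k)$.

Let $\sigma_0:=0$, let $\sigma_k$ be the time one step after the $k$-th visit to $B$, and put $\alpha_k:=\E_s^\rho[V(s_{\sigma_k});\sigma_k<\infty]$. Conditioning at $\sigma_k$ yields $\alpha_{k+1}\ge\alpha_k-\eps_k-d_k$. Since $\alpha_0=V(s)$ and $P_s^\rho(N\ge k)\ge\alpha_k$, the claim follows as $k\to\infty$.
\hfill$\blacksquare$
\end{proof}

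\begin{proof}[Theorem~\ref{thm:impossible}]
The parameter $X$ ranges over the subsets of $\{1,2,\ldots\}$, with the product topology. We show that $V_X$ detects a non-Borel set of parameters, while $v_X(R)$ is Borel in $X$ for every criterion.

\smallskip\noindent
\emph{Step 1: a non-Borel set.}
An input sequence defines integers $n_0:=1$ and $n_{t+1}:=2n_t+u_t$. Let $\mathcal I$ be the set of $X$ for which some input sequence has $n_t\in X$ infinitely often. Map a tree on $\mathbb N$ to the set of integers with binary expansion $1\,0^{a_1}1\cdots0^{a_k}1$, where $(a_1,\ldots,a_k)$ ranges over its nodes. This map is continuous, and the image of a tree lies in $\mathcal I$ exactly when the tree has an infinite branch. The trees with an infinite branch form a complete analytic set, which is not Borel \cite[Theorem~27.1]{Kechris95}. Hence $\mathcal I$ is not Borel.

For $i\ge2$ and $u\in\{0,1\}$, put $g_X(i,u):=2n+\one_X(n)$, where $n:=2\lfloor i/2\rfloor+u$. Then
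\begin{equation}
\label{eq:g}
2i-2\le g_X(i,u)\le2i+3.
\end{equation}
Let $i_0:=2$ and $i_{t+1}:=g_X(i_t,u_t)$. By induction, $\lfloor i_t/2\rfloor=n_t$, so $i_t\ge2^{t+1}$. For $t\ge1$, the integer $i_t$ is odd exactly when $n_t\in X$.

\smallskip\noindent
\emph{Step 2: the Gaussian systems.}
For $i\ge2$, let $z_i:=10i^2$ and $D_i:=[z_i-5i,z_i+5i]$. The gap between $D_i$ and $D_{i+1}$ has length $5(2i+1)$. Let $f_X(\cdot,u)$ be the continuous function that equals $z_{g_X(i,u)}$ on $D_i$, is affine on each gap, and is constant to the left of $D_2$. By \eqref{eq:g}, it changes by at most $70(4i+3)$ across the $i$-th gap, so it is $31$-Lipschitz. Take $B:=\bigcup_{i\text{ odd}}D_i$ and $s_0:=z_2$.

By Chebyshev's inequality, the event that $|w_t|\le20\cdot2^t$ for all $t\ge0$ has probability at least $1-\sum_{t\ge0}4^{-t}/400=299/300$. On this event, induction gives $s_t\in D_{i_t}$ for all $t$, whatever the inputs. Consequently
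\begin{equation}
\label{eq:gap}
V_X\ge\tfrac{299}{300}\ \text{ if }X\in\mathcal I,\qquad V_X\le\tfrac1{300}\ \text{ if }X\notin\mathcal I.
\end{equation}

\smallskip\noindent
\emph{Step 3: values of criteria are Borel.}
Fix a criterion $R$, a time $t$ and $\eps>0$. The functions $f_X$ obey a common linear growth bound. So there is an $r$ such that $s_0,\ldots,s_t\in[-r,r]$ with probability at least $1-\eps$, for all $X$ and all policies. The restriction of $f_X$ to $[-r,r]$ depends on finitely many coordinates of $X$.

Suppose that $X$ and $X'$ agree on those coordinates. Under any policy, the two laws of the history at time $t$ then coincide on the histories that stay in $[-r,r]$. Hence $|v_X(R_t)-v_{X'}(R_t)|\le\eps$, and $v_X(R_t)$ is continuous in $X$. By monotone convergence, $v_X(R)=\sup_tv_X(R_t)$, which is Borel in $X$.

If the conclusion failed for some family $(R^{r,k})$, then \eqref{eq:gap} would give
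\[
\mathcal I=\Bigl\{X:\limsup_{r\to\infty}\limsup_{k\to\infty}v_X(R^{r,k})>\tfrac12\Bigr\}.
\]
This set is Borel, contradicting Step~1.

\smallskip\noindent
\emph{Step 4: the noise-free systems.}
Put $f_X(1/i,u):=1/g_X(i,u)$ for $i\ge2$, and $f_X(0,u):=0$. Interpolate affinely between consecutive points $1/i$, and extend by a constant on $[\frac12,1]$. By \eqref{eq:g}, this function is continuous at $0$, and its slopes are at most $7i(i+1)/((2i-2)(2i+5))\le3$ in absolute value.

Take $B:=\{0\}\cup\{1/i:i\ge3\text{ odd}\}$ and $s_0:=1/2$. Then $s_t=1/i_t$, so $V_X=\one_{\mathcal I}(X)$. The first $t$ steps depend on finitely many coordinates of $X$. Hence $v_X(R_t)$ is again continuous in $X$, and the argument of Step~3 applies.
\hfill$\blacksquare$
\end{proof}

\end{document}
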